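# Approximation schemes for CDMA downlink rate allocation in networks with many cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boucherie, Bumb, Endrayanto and Woeginger gave a fully polynomial time approximation scheme (FPTAS) for allocating discrete downlink rates in two CDMA cells with unlimited transmit power. This paper determines the network topologies for which such a scheme exists. Call two base stations adjacent if some user receives both. If powers are unlimited and every block of this graph has at most $b\ge2$ vertices, we find a feasible allocation of at least $1-\epsilon$ times the optimal utility in time $(3b/\epsilon)^b(N/\epsilon)^{O(1)}$, where $N$ is the input size. This gives an FPTAS for any fixed number of cells, and for arbitrarily many cells along a highway on which each user receives only the two enclosing stations. With limited powers, we obtain an FPTAS when both the block size and the length of paths are bounded. If FPT $\ne$ W[1], own-cell interference is present and gains are arbitrary, these conditions are also necessary, for every recursively enumerable class of graphs.

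**Keywords:** CDMA, downlink rate allocation, limited transmit power, multiple-choice knapsack, approximation scheme, dichotomy.

**AMS Subject Classifications:** 90B18, 90C27, 90C59, 68Q17

## 1 Introduction

In a Code Division Multiple Access (CDMA) network, a higher data rate requires a higher transmit power. That power interferes with other calls, whose powers must then rise as well. The effect travels from cell to cell, so the feasibility of a rate allocation is a property of the whole network.

The closest earlier work is [3], which gives an FPTAS for two base transmitter stations (BTSs) with discrete rates, general utilities and unlimited powers. It uses the explicit Perron–Frobenius eigenvalue of a $2\times2$ matrix to separate the cells by one parameter, and it names limited powers as a topic for further research. In [4], two cells with limited powers are optimized in polynomial time, for continuous rates. For many links with distance-based gains, [11] gives a constant factor approximation of the number of served links, and [12] a logarithmic approximation for flexible rates. We know of no earlier FPTAS for the problem of [3] with more than two cells, or with power limits.

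In this paper we extend the theorem of [3] to arbitrary networks. The results are stated in terms of the *overlap graph*, in which two BTSs are adjacent if some user receives both.

- With unlimited powers and blocks of at most $b\ge2$ vertices, a $(1-\epsilon)$-approximation can be computed in time $(3b/\epsilon)^b(N/\epsilon)^{O(1)}$ (Theorem 7). The number of cells is unrestricted, and the exponent of $N$ does not depend on $b$. The setting of [3] is the graph with one edge.
- With limited powers, there is an FPTAS if blocks have bounded size and paths have bounded length (Theorem 9). This covers any fixed number of cells.
- If FPT $\neq$ W[1], own-cell interference is present and gains are arbitrary, no other recursively enumerable class of overlap graphs admits an FPTAS (Theorem 14).

For example, suppose that each user receives only the two enclosing BTSs. Then a highway with unlimited powers has an FPTAS. Unless P = NP, it no longer has one if the road is closed into a ring, or if power limits are imposed. All our algorithms meet the quality requirements and the power limits exactly.

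Several tools are borrowed. The aggregation of powers per cell and the link with multiple-choice knapsack come from [3], and profit scaling is classical (see [5]). Optimization over matrices with independently chosen rows is studied in [2, 6, 16], and componentwise least power vectors in [18]; Lemma 4 is a version of these ideas. The error analysis in Lemma 6 uses heavy and light children, as in [17]. Our reductions force an equation by two opposite inequalities, as is done for two-dimensional knapsack in [13, 15], and use the standard encoding by primes for subset products (see [9]).

Section 2 describes the model, and Section 3 decomposes power feasibility along the blocks. Sections 4 and 5 contain the algorithms for unlimited and limited powers. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Model

We use the discretized model of [3], with $m$ cells and $L$ segments. Segment $i$ contains $n_i\ge1$ users and is served by BTS $c(i)$. Its path gain from BTS $d$ is $l_{i,d}\ge0$, with $l_{i,c(i)}>0$. It *receives* $d$ if $l_{i,d}>0$.

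The users of segment $i$ get a rate $r_i$ from a set $\{R_1,\dots,R_K\}$, where $0\le R_1<\dots<R_K$, and a power $p_i\geq 0$. The total power of BTS $c$ is $x_c=\sum_{c(i)=c}n_ip_i$. If $r_i=0$, then $p_i=0$. Otherwise, with $c=c(i)$, the energy per bit to interference ratio must satisfy

$$
\frac{W}{r_i}\,\frac{p_il_{i,c}}{\alpha l_{i,c}(x_c-p_i)+\sum_{d\ne c}l_{i,d}x_d+N_0}=\gamma. \tag{1}
$$

Here $W>0$ is the chip rate, $N_0>0$ the noise, $\gamma>0$ the target, and $\alpha\in[0,1]$ the own-cell interference factor. BTS $c$ has a power limit $P_c\in(0,\infty]$. The *unlimited case* is the case in which all $P_c=\infty$.

An allocation $r$ is *feasible* if there are powers satisfying (1) and $x_c\le P_c$ for all $c$. Each segment has an arbitrary utility function $u_i\geq0$, given as a table. All data are rational, $N$ is their encoding length, and $0<\epsilon<1$. An FPTAS is a deterministic $(1-\epsilon)$-approximation algorithm that is polynomial in $N$ and $1/\epsilon$.

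A *block* of the overlap graph $G$ is a maximal connected subgraph without a cut vertex of its own. In particular, the blocks of a forest have at most two vertices. The BTSs received by one segment form a clique, so they lie in a common block.

## 3 Downlink transmit power feasibility

Write $\rho(A)$ for the spectral radius of a nonnegative square matrix $A$. It is monotone in the entries, and does not increase on passing to a principal submatrix. We use two standard facts [1].

**(F1)** The following are equivalent: $\rho(A)<1$; $Ax<x$ for some $x>0$; $I-A$ has a nonnegative inverse; all leading principal minors of $I-A$ are positive. The inverse is then $\sum_{k\ge0}A^k$.

**(F2)** For a partition $(D,D')$ of the indices, $\rho(A)<1$ if and only if $\rho(A_{DD})<1$ and $\rho\big(A_{D'D'}+A_{D'D}(I-A_{DD})^{-1}A_{DD'}\big)<1$. This follows from the minor criterion and Schur's determinant formula.

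Let $V(r)=\gamma r/(W+\alpha\gamma r)$ and $w_i(r)=n_iV(r)$. Define the vector $h_i$ by $h_{i,c(i)}=\alpha$ and $h_{i,d}=l_{i,d}/l_{i,c(i)}$ for $d\ne c(i)$. For an allocation $r$, put

$$
T_{cd}=\sum_{c(i)=c}w_i(r_i)h_{i,d},\qquad \nu_c=\sum_{c(i)=c}w_i(r_i)\frac{N_0}{l_{i,c}}.
$$

The first lemma is the criterion of [3], written for $m$ cells.

**Lemma 1** *An allocation is feasible if and only if $\rho(T)<1$ and $(I-T)^{-1}\nu\le P$. Lowering a rate preserves feasibility.*

**Proof** The requirement on segment $i$ is equivalent to $p_i=V(r_i)(h_i\cdot x+N_0/l_{i,c(i)})$. Multiplying by $n_i$ and summing over each cell gives $x=Tx+\nu$. Conversely, a nonnegative solution of this system defines powers with totals $x$.

Suppose that such a solution exists. A cell with only zero rates has a zero row in $T$ and $x_c=0$. On the other cells $\nu>0$, so $x>0$ and $Tx<x$ there. Hence $\rho(T)<1$ by (F1). The converse also follows from (F1). Finally, $V$ is increasing, and $\rho(T)$ and $\sum_kT^k\nu$ are monotone in $T$ and $\nu$. ■

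We now arrange the network as a tree. Add a cell $0$ without segments, and join it by an edge to one cell in each component of $G$. The cells and blocks of the enlarged graph are the *nodes* of a tree rooted at $0$, in which a block is adjacent to the cells that it contains.

The parent of a block $B$ is its *top* $t(B)$, and its children form the set $B^\circ=B\setminus\{t(B)\}$. For a cell, put $t(c)=c$. For $d\neq0$, let $d^+$ be the top of the parent block of $d$. Attach each segment to one block containing all BTSs that it receives.

For a node $v$, let $S(v)$ be the set of segments attached to blocks in the subtree of $v$. Let $D(v)$ be the set of cells strictly below $v$. Then $S(v)$ consists of all segments of the cells in $D(v)$, and some segments of $t(v)$. These segments receive only BTSs in $D(v)\cup\{t(v)\}$.

A small perturbation will keep all powers positive. Let $\Delta$ be a common denominator of the numbers $w_i(R_s)h_{i,d}$ and $w_i(R_s)N_0/l_{i,c(i)}$ and of the finite limits. Let $C\ge1$ be an integer bounding the absolute entries of $I-T$ for all allocations. Put

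$$
\Xi=m!\,(\Delta C)^m,\qquad \eta=\frac1{2\Delta\Xi^2},\qquad P'_c=P_c+\eta\Xi.
$$

These numbers can be chosen with polynomial encoding length. Consider the equations

$$
x_d=\eta_d(x)+\sum_{c(i)=d}w_i(r_i)F_i(x), \tag{2}
$$

where

- in the unlimited case, $F_i(x)=h_i\cdot x$ and $\eta_d(x)=\eta x_{d^+}$;
- in the limited case, $F_i(x)=h_i\cdot x+N_0/l_{i,c(i)}$ and $\eta_d(x)=\eta$.

An allocation $r$ of $S(v)$ determines the equations (2) for $d\in D(v)$. Call $r$ *stable* if the coefficient matrix of the variables $x_d$, $d\in D(v)$, on their right-hand sides has spectral radius below $1$. This holds vacuously if $D(v)$ is empty.

If $r$ is stable and $x_{t(v)}=z\ge0$ is fixed, the equations have a unique solution $x(r,z)\geq 0$. The *demand* of $r$ is

$$
\Phi_v(r,z)=\sum_{i\in S(v),\ c(i)=t(v)}w_i(r_i)F_i(x(r,z)).
$$

Both $x(r,z)$ and $\Phi_v(r,z)$ are affine in $z$, with nonnegative coefficients. By Cramer's rule, the encoding length of these coefficients is bounded by a fixed polynomial in $N$, whatever the depth of the tree. A stable allocation is *valid at $z$* if $x_d(r,z)\le P'_d$ for all $d\in D(v)$.

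**Lemma 2** *Let $r$ be an allocation of $S(0)$, the set of all segments. In the unlimited case, $r$ is feasible if and only if it is stable. In the limited case, $r$ is feasible if and only if it is valid at $0$.*

**Proof** Suppose that $\rho(T)<1$. The determinant of the integer matrix $\Delta(I-T)$ lies between $1$ and $\Xi$. By Cramer's rule, the row sums of $(I-T)^{-1}$ are at most $\Xi$, and the entries of $(I-T)^{-1}\nu$ have denominators at most $\Xi$.

In the unlimited case the coefficient matrix is $T+\eta E$, where $E$ is a 0–1 matrix with at most one $1$ per row. If $\rho(T)<1$, then $x=(I-T)^{-1}\mathbf 1>0$ satisfies $(T+\eta E)x\le x-\mathbf 1+\eta\Xi\mathbf 1<x$. Hence $r$ is stable. The converse holds by monotonicity.

In the limited case the coefficient matrix is $T$. The perturbation raises each entry of $(I-T)^{-1}\nu$ by at most $\eta\Xi$, so feasibility implies validity. An entry that exceeds $P_c$ does so by at least $1/(\Delta\Xi)>\eta\Xi$, so validity implies feasibility. ■

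Let $B$ be a block with top $t$. A *choice* for $d\in B^\circ$ consists of rates for the segments of $d$ attached to $B$, together with a stable allocation $r^d$ of $S(d)$. A choice for $t$ consists of rates for the segments of $t$ attached to $B$. The choices define affine functions of $(x_c)_{c\in B}$:

$$
f_d(x)=\eta_d(x)+\sum_iw_i(r_i)F_i(x)+\Phi_d(r^d,x_d),\qquad f_t(x)=\sum_iw_i(r_i)F_i(x).
$$

Each sum runs over the segments of the cell concerned that are attached to $B$.

**Lemma 3** *a) An allocation of $S(c)$, for a cell $c$, is stable (valid at $z$) if and only if its restrictions to the child blocks are. Its demand is the sum of their demands.*

*b) An allocation $r$ of $S(B)$ is stable if and only if it consists of one choice per cell of $B$, and the coefficient matrix of $(f_d)_{d\in B^\circ}$ in the variables of $B^\circ$ has spectral radius below $1$. In that case $x=x(r,z)$ solves $x_d=f_d(x)$ on $B^\circ$, agrees with $x(r^d,x_d)$ on $D(d)$, and satisfies $\Phi_B(r,z)=f_t(x)$.*

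**Proof** a) Once $x_c$ is fixed, the systems of different child blocks have no variable in common.

b) The variables of $D(d)$ are coupled to the other variables only through $x_d$. Apply (F2) with $D=\bigcup_{d\in B^\circ}D(d)$. Eliminating $D(d)$ amounts to substituting $x(r^d,x_d)$, which turns equation (2) for $d$ into $x_d=f_d(x)$. ■

The next lemma replaces the explicit eigenvalue formula of [3].

**Lemma 4** *Fix a rational $x_t=z\ge0$, with $z=1$ in the unlimited case. For each $d\in B$, let $\mathcal C_d$ be a nonempty set of choices, with an oracle that minimizes $f_d(x)$ over $\mathcal C_d$ for any rational $x\ge0$. In oracle-polynomial time, we can decide whether some combination of these choices is stable. If so, we can find a vector $x^*$ on $B^\circ$ such that:*

*a) $x^*\le x(r,z)$ on $B^\circ$ for every stable combination $r$;*

*b) the choices returned by the oracles at $x^*$ form a stable combination $r^*$, which satisfies $x(r^*,z)=x^*$ on $B^\circ$ and minimizes $\Phi_B(\cdot,z)$.*

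**Proof** Consider the linear program

$$
\max\Big\{\sum_{d\in B^\circ}x_d\ :\ x\ge0,\ \ x_d\le f_d(x)\text{ for all }d\in B^\circ\text{ and all choices in }\mathcal C_d\Big\}.
$$

It is feasible, since it contains $0$. Its inequalities have polynomial encoding length, and the oracles separate them. For such a program, the ellipsoid method finds an optimal solution or reports unboundedness in oracle-polynomial time [10, Theorem 6.4.9].

Write the functions of a combination $r$ as $Ax+\beta$, and note that $\beta\ge\eta\mathbf 1$. If $r$ is stable, every feasible $x$ satisfies $x\le(I-A)^{-1}\beta=x(r,z)$. So the program is bounded, and a) holds for any optimal solution $x^*$.

Conversely, suppose that an optimal solution $x^*$ exists. For every $d$, some constraint $x_d\le f_d(x)$ is tight at $x^*$. Otherwise we could raise $x^*_d$, because all right-hand sides are nondecreasing. The choices returned at $x^*$ therefore satisfy $x^*=A^*x^*+\beta^*$, so $x^*>0$ and $A^*x^*<x^*$. By (F1) and Lemma 3, they are stable and have solution $x^*$.

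Finally, every $f_t$ is nondecreasing. By a), the choice for $t$ returned at $x^*$ gives the least demand. ■

## 4 The rate optimization problem

The problem is

$$
(P)\qquad OPT=\max\Big\{\sum_{i=1}^Lu_i(r_i)\ :\ r\text{ is feasible}\Big\}.
$$

We solve the unlimited case in three steps:

- We replace utilities by small integer profits.
- For each node of the tree, we build a short list of allocations, using Lemma 4 in the blocks.
- We show that the loss of profit stays small, however deep the tree is.

The first step also applies with power limits. By Lemma 1, we may assume that giving $R_1$ to all segments is feasible, since otherwise no allocation is. Forbid the pair $(i,R_s)$ if giving $R_s$ to $i$ and $R_1$ to all other segments is infeasible. No feasible allocation uses a forbidden pair, and we ignore such pairs from now on.

Let $U$ be the largest utility of a remaining pair. Then $U\le OPT$, and we may assume that $U>0$. Give $(i,R_s)$ the *profit* $\lfloor 2Lu_i(R_s)/(\epsilon U)\rfloor$. Every allocation has profit at most $Q=\lceil2L^2/\epsilon\rceil$.

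**Lemma 5** *A feasible allocation whose profit is at least $1-\epsilon/2$ times the largest feasible profit has utility at least $(1-\epsilon)OPT$.*

**Proof** Rounding loses at most $\epsilon U/(2L)$ per segment. So the utility is at least $(1-\epsilon/2)(OPT-\epsilon U/2)\ge(1-\epsilon)OPT$. ■

We will repeatedly use the dynamic program for multiple-choice knapsack. Given classes of objects with nonnegative integer profits and rational costs, it finds, for each $q\le Q$, a cheapest selection of one object per class with total profit $q$. Its running time is polynomial in $Q$ and the size of its input.

For the rest of this section powers are unlimited, so $\Phi_v(r,z)=\sigma_v(r)z$. We call $\sigma_v(r)$ the *load* of $r$. Let $b\ge2$ be the largest block size in the enlarged graph, and put

$$
\kappa=\lceil\log_2Q\rceil,\qquad\delta=\frac{\epsilon}{2\kappa}.
$$

Working upwards, we build for each node $v$ a list $\mathcal L_v$ of stable allocations of $S(v)$, with at most one entry per profit value.

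For a cell, the dynamic program selects one entry from the list of each child block, and minimizes the total load for each total profit. The list of a leaf contains the empty allocation.

For a block $B$, enumerate a cell $d^*\in B$, integers $s,\lambda\in\{0,\dots,Q\}$, and integers $k_d\ge0$ for $d\in B\setminus\{d^*\}$ with $\sum_d k_d\le b/\delta$. Define the *levels*

$$
\ell_{d^*}=s,\qquad \ell_d=k_d\,\frac{\delta\lambda}{b}\quad(d\ne d^*). \tag{3}
$$

Let $\mathcal C_d$ be the set of choices for $d$ with profit at least $\ell_d$, where $r^d$ must be taken from $\mathcal L_d$ if $d\in B^\circ$. For fixed $x$, minimizing $f_d(x)$ over $\mathcal C_d$ is a multiple-choice knapsack problem, with one class per segment and one class for $\mathcal L_d$. So the dynamic program provides the oracles for Lemma 4.

If all $\mathcal C_d$ are nonempty and a stable combination exists, Lemma 4 returns one of least load. From the combinations found for all levels (3), keep in $\mathcal L_B$ one of least load for each profit value.

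Put $\varphi(q)=q\log_2q$ and $\varphi(0)=0$. On the nonnegative integers, $\varphi$ is nondecreasing and superadditive.

**Lemma 6** *If $r$ is a stable allocation of $S(v)$ with profit $q$, then $\mathcal L_v$ has an entry with load at most $\sigma_v(r)$ and profit at least $q-\delta\varphi(q)$.*

**Proof** We use induction on the tree. For a cell, the claim follows from Lemma 3a and superadditivity.

Let $v$ be a block $B$, and let $q_d$ be the profit of the choice that $r$ makes for $d\in B$. Then $q=\sum_dq_d$. For each $d\in B^\circ$, replace $r^d$ by the entry of $\mathcal L_d$ given by induction. This can only lower the coefficient of $x_d$ in $f_d$. By Lemma 3b and (F1), the new allocation $r'$ is stable and has load at most $\sigma_B(r)$.

Let $s_d$ be the smaller of $q_d$ and the profit of the choice that $r'$ makes for $d$. Then

$$
q_d-\delta\varphi(q_d)\le s_d\le q_d.
$$

Take $d^*$ with $q_{d^*}$ largest, and put $s=s_{d^*}$ and $\lambda=\sum_{d\ne d^*}s_d$. For $d\neq d^*$, put $k_d=\lfloor bs_d/(\delta\lambda)\rfloor$, or $k_d=0$ if $\lambda=0$. These values are enumerated, and the choices of $r'$ meet the resulting levels. Hence $\mathcal L_B$ has an entry with load at most $\sigma_B(r')$ and profit at least

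$$
\sum_d\ell_d\ \ge\ \sum_ds_d-\delta\lambda\ \ge\ q-\delta\Big(\varphi(q_{d^*})+\sum_{d\ne d^*}\big(\varphi(q_d)+q_d\big)\Big).
$$

We may assume that $q>0$. For $d\ne d^*$ we have $q_d\le q/2$, so $\varphi(q_d)+q_d\le q_d\log_2q$. Also $\varphi(q_{d^*})\le q_{d^*}\log_2q$. The expression in parentheses is therefore at most $\varphi(q)$. ■

The complete procedure is as follows.

- Compute the profits and the tree of cells and blocks.
- Build the lists $\mathcal L_v$ from the leaves to the root.
- Return the entry of $\mathcal L_0$ with the largest profit.

**Theorem 7** *Suppose that powers are unlimited and every block of the overlap graph has at most $b\geq2$ vertices. Then a feasible allocation of utility at least $(1-\epsilon)OPT$ can be found, if any feasible allocation exists, in time $(3b/\epsilon)^b(N/\epsilon)^{O(1)}$. The hidden constant is absolute.*

**Proof** The output is feasible by Lemma 2. Since $\delta\varphi(q)\le\epsilon q/2$ for $q\le Q$, Lemmas 5 and 6 give the guarantee.

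For each block, the number of level vectors (3) is at most

$$
b(Q+1)^2\binom{\lfloor b/\delta\rfloor+b}{b}\le b(Q+1)^2\big(e(1+1/\delta)\big)^b\le b(Q+1)^2\Big(\frac{3e\kappa}{\epsilon}\Big)^b.
$$

Moreover,

$$
\kappa^b\le b!\,e^\kappa\le eb\,(b/e)^b\cdot4Q^2.
$$

So there are $(3b/\epsilon)^b(N/\epsilon)^{O(1)}$ level vectors. Each takes time $(N/\epsilon)^{O(1)}$, and so does the work at each cell. ■

## 5 Limited transmit powers

With power limits, one number no longer describes a subtree. Its demand is affine in $z$, and it is valid only up to some value of $z$. We therefore replace list entries by implicitly described sets.

A *family* at node $v$ is a nonempty set $\mathcal X$ of stable allocations of $S(v)$, all with the same profit. It comes with a *ceiling* $\theta(\mathcal X)\in[0,\infty]$ and an oracle. For rational $z\ge0$, the oracle returns a member that minimizes $\Phi_v(\cdot,z)$. If $z\le\theta(\mathcal X)$, the returned member must be valid at $z$.

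A collection of families is *complete* if, for every rational $z\geq0$, every allocation valid at $z$ belongs to a family with ceiling at least $z$.

**Lemma 8** *If the block size and the depth of the tree are bounded by constants, a complete collection can be built for every node in time polynomial in $N$ and $1/\epsilon$. Its oracles are polynomial in $N$, $1/\epsilon$ and the encoding length of $z$.*

**Proof** We use induction from the leaves. A leaf has one family, which contains the empty allocation and has ceiling $\infty$.

*Cells.* Enumerate a profit $q\le Q$ and a ceiling $\theta$ among those of the families at the child blocks. Consider all ways to select one family per child block, with ceilings at least $\theta$ and profits summing to $q$. Let $\mathcal X$ be the union of the products of the selected families. If it is nonempty, keep it with ceiling $\theta$.

The oracle of $\mathcal X$ calls all child oracles at $z$, and combines their answers by the dynamic program. By Lemma 3a, the result has least demand, and it is valid if $z\le\theta$. If $r$ is valid at $z$, its restrictions lie in families with ceilings at least $z$. Taking the smallest of these ceilings as $\theta$ proves completeness.

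*Blocks.* Enumerate a family $\mathcal X_d$ for each $d\in B^\circ$ and an integer $q_d\le Q$ for each $d\in B$. Let $\mathcal C_d$ contain the choices in which the segments of $d$ attached to $B$ have profit exactly $q_d$, and $r^d\in\mathcal X_d$ if $d\in B^\circ$. We minimize $f_d(x)$ over $\mathcal C_d$ by the dynamic program and, for $d\in B^\circ$, one call to the oracle of $\mathcal X_d$ at $x_d$.

Let $\mathcal X$ be the set of stable combinations. Lemma 4 decides whether it is empty. If it is not, Lemma 4 provides its oracle and a vector $x^*(z)$. Define

$$
Z=\big\{z\ge0:\ x^*_d(z)\le\min\{P'_d,\theta(\mathcal X_d)\}\text{ for all }d\in B^\circ\big\}.
$$

By Lemma 4, $Z$ is the union over $r\in\mathcal X$ of the sets defined in the same way with $x(r,z)$ in place of $x^*(z)$. Each $x(r,z)$ is affine and nondecreasing in $z$. Hence $Z$ is empty, or $[0,\infty)$, or an interval $[0,\theta]$ whose endpoint is rational with polynomially bounded encoding length.

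We can test whether $z\in Z$, so we can determine $Z$ exactly by binary search for a rational number of bounded size [14]. If $Z$ is nonempty, keep $\mathcal X$ with ceiling $\sup Z$.

For $z\in Z$, the oracle returns an allocation whose powers on $B^\circ$ are $x^*_d(z)\le P'_d$. Its part $r^d$ was returned at $x_d^*(z)\le\theta(\mathcal X_d)$, and is valid there. By Lemma 3b, the whole allocation is valid at $z$.

For completeness, let $r$ be valid at $z$, and put $x=x(r,z)$. Each $r^d$ is valid at $x_d$, so it belongs to a family $\mathcal X_d$ with $\theta(\mathcal X_d)\ge x_d$. Take these families and the profits $q_d$ of $r$. Then $r\in\mathcal X$ and $x^*(z)\le x$ on $B^\circ$, so $z\in Z$.

*Running time.* If each child has at most $n$ families, a cell has at most $(Q+1)mn$ families and a block has at most $((Q+1)n)^{b}$. Each construction and each oracle uses polynomially many calls to child oracles, on arguments of polynomial length. Since the depth is bounded, only a bounded number of polynomials are composed. ■

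**Theorem 9** *Fix bounds on the block size and on the length of paths in the overlap graph. Then $(P)$ with arbitrary power limits has an FPTAS. In particular, it has one for every fixed number of cells.*

**Proof** A branch of the tree that passes through $s$ blocks yields a path in $G$ with at least $s-1$ edges. So the depth is bounded. Apply Lemma 8, take a family of largest profit at the root, and call its oracle at $z=0$. By completeness and Lemma 2, the result is a feasible allocation of largest profit. Lemma 5 gives the guarantee. ■

## 6 Networks without an approximation scheme

Throughout this section $\alpha\in(0,1]$ is a fixed rational. Then $\alpha V$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, and its inverse is a rational function. In all constructions $n_i=1$, rate zero is allowed, utilities are nondecreasing, and each segment receives at most two BTSs.

We start from two arithmetic problems, both with parameter $k\ge2$.

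**SUM.** Given nonempty sets $A_1,\dots,A_k$ of positive integers and a positive integer $J$, in unary, and integers $\omega_1,\dots,\omega_k$, in binary. Are there $y_g\in A_g$ with $\sum_g y_g=J$ and $\sum_g\omega_gy_g=0$?

**PRODUCT.** Given $k$ sequences $a_g(1),\dots,a_g(m_g)$ of positive integers with $a_g(j+1)\ge9a_g(j)$, and a positive integer $a^*$, all in binary. Are there indices $j_g$ with $\prod_g a_g(j_g)=a^*$?

**Lemma 10** *Both problems are NP-hard and W[1]-hard.*

**Proof** We reduce from finding a clique of size $k_0\geq 2$, which is NP-hard and W[1]-hard [8]. Let the graph have vertex set $\{1,\dots,n\}$ and at least one edge.

Take variables $y_p\in\{1,\dots,n\}$ for $1\le p\le k_0$, and $y_{pq}\in\{nu+v:\ u\text{ and }v\text{ are adjacent}\}$ for $p<q$. A clique exists if and only if the equations

$$
y_{pq}-ny_p-y_q=0\qquad(p<q) \tag{4}
$$

have a solution. Rename the variables as $y_g\in A_g$ for $1\le g<k$, where $k=k_0+\binom{k_0}2+1$. Write the equations as $\sum_gc_{g,s}y_g=0$ for $s=1,2,\dots$. All variables and all left-hand sides have absolute value at most $\bar n=n^2+n$.

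For SUM, put $\omega_g=\sum_sc_{g,s}(\bar n+1)^s$. Then (4) is equivalent to $\sum_g\omega_gy_g=0$. Put $J=1+(k-1)\bar n$, and add a slack variable with $A_k=\{1,\dots,J\}$ and $\omega_k=0$.

For PRODUCT, let $\pi_s$ be the $s$-th odd prime. Define the positive integers

$$
\psi_g(y)=\prod_s\pi_s^{\,c_{g,s}y+n\bar n},\qquad \psi^*=\prod_s\pi_s^{(k-1)n\bar n}.
$$

Then (4) is equivalent to $\prod_{g<k}\psi_g(y_g)=\psi^*$. List $A_g$ as $y_g(1),\dots,y_g(m_g)$. Let $\Lambda$ be the least power of two that is at least nine times every $\psi_g(y)$ with $y\in A_g$. Put

$$
a_g(j)=\Lambda^j\psi_g(y_g(j))\ \ (g<k),\qquad m_k=\sum_{g<k}m_g,\qquad a_k(j)=\Lambda^j,\qquad a^*=\Lambda^{m_k+1}\psi^*.
$$

The odd parts of the product and of $a^*$ agree exactly when (4) holds. The powers of two can always be matched by the choice of $j_k$. Both reductions take polynomial time. ■

We say that a graph $G$ *encodes* an instance of SUM or PRODUCT if we can construct an instance of $(P)$ and an integer $u^*$ with these properties:

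- the overlap graph is $G$ and the utilities are integers;
- the construction time and the value of $u^*$ are polynomial in the sizes of the given instance and of $G$;
- $OPT\ge u^*$ exactly when the answer is yes.

A $(1-\epsilon)$-approximation with $\epsilon=1/(u^*+1)$ then decides the instance.

It suffices to carry out the construction on a given subgraph of $G$. Each remaining edge is created by a segment of zero utility, which may be given rate zero by Lemma 1.

**Lemma 11** *With unlimited powers, a cycle of length $M\ge2k$ encodes every instance of PRODUCT with parameter $k$.*

**Proof** Number the cells $1,\dots,M$ along the cycle. Use the rates $\{0,R\}$, where $\alpha V(R)=2/5$. Since feasibility requires $T_{cc}<1$, a cell can serve at most two segments. Each segment receives its own BTS and one neighbour $d$, and we call $5V(R)h_{i,d}$ its *strength*. Put

$$
\mu=\frac1{2+(M(a^*+1))^{-2}}\ \geq\ \frac13,\qquad \tilde a_1=a_1/a^*,\qquad \tilde a_g=a_g\ \ (g>1).
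$$

For $g\le k$ and $j\le m_g$, create two *options*:

- a segment of cell $2g-1$ that receives $2g$, with strength $\mu\tilde a_g(j)$ and utility $j$;
- a segment of cell $2g$ that receives $2g-1$, with strength $\mu/\tilde a_g(j)$ and utility $m_g+1-j$.

These utilities are earned at rate $R$, and rate zero earns nothing. On every other edge of the cycle, each end gets an *anchor*. This is a segment that receives the other end, with strength $\mu$ and utility $\Omega$. Here $\Omega$ is one more than the total utility of all options. Let $u^*$ be the total utility of the anchors plus $\sum_g(m_g+1)$.

A feasible allocation of utility at least $u^*$ serves all anchors, and hence at most one option per cell. Suppose that cells $2g-1$ and $2g$ serve options $j$ and $j'$. Their principal minor in $I-T$ is $(1-\mu^2a_g(j)/a_g(j'))/25$. This is positive only if $j\le j'$. So the options of these two cells earn at most $m_g+1$, with equality only if $j=j'$.

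Thus a feasible allocation reaches $u^*$ exactly when it serves all anchors and one matched pair $j_g$ for each $g$. For any allocation of this form, $T=\frac45I+\frac15A$. The nonzero entries of $A$ are

$$
A_{c,c+1}=\mu\tau_c,\qquad A_{c+1,c}=\mu/\tau_c,
$$

with indices modulo $M$. Here $\tau_{2g-1}=\tilde a_g(j_g)$ for $g\le k$, and all other $\tau_c$ equal $1$. Put

$$
\tau=\prod_c\tau_c=\frac1{a^*}\prod_ga_g(j_g).
$$

The recursion $x_1=1$, $x_{c+1}=x_c\tau^{1/M}/\tau_c$ is consistent around the cycle and defines a positive eigenvector of $A$. Its eigenvalue is

$$
\rho(A)=\mu\big(\tau^{1/M}+\tau^{-1/M}\big).
$$

If $\tau=1$, this is $2\mu<1$. Otherwise $|\ln\tau|\ge1/(a^*+1)$, and $\rho(A)\ge\mu(2+(\ln\tau)^2/M^2)\ge1$. So the allocation is feasible exactly when $\tau=1$. ■

**Lemma 12** *With limited powers, a path on $M=2k$ vertices encodes every instance of PRODUCT with parameter $k$.*

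**Proof** Use the previous construction with $\mu=1/3$, but let the two anchors of the edge $\{M,1\}$ receive only their own BTS. As before, we only need to consider allocations that serve all anchors and matched pairs.

Let $A^0$ be $1/3$ times the adjacency matrix of the path, and let $\Gamma=(I-A^0)^{-1}$. The matrix $\Gamma$ is positive and symmetric, its row sums are at most $3$, and $\Gamma_{11}=\Gamma_{MM}$. Put $\beta_c=\prod_{d<c}\tau_d$. Then $A_{cd}=A^0_{cd}\beta_d/\beta_c$, so $\rho(A)<1$ and

$$
(I-A)^{-1}_{cd}=\Gamma_{cd}\,\beta_d/\beta_c.
$$

All ratios $\beta_d/\beta_c$ are at most $\bar a=a^*\prod_ga_g(m_g)$.

The powers satisfy $x=Ax+5\nu$. Scaling all gains of one segment changes its contribution to $\nu$ and leaves $T$ unchanged. Scale them so that each of the two modified anchors contributes $1$ to $5\nu$, and every other served segment contributes $\Gamma_{1M}/(12\bar aa^*)$. Since each cell serves two segments,

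$$
x_1=\Gamma_{11}+\Gamma_{1M}\tau+\xi_1,\qquad x_M=\Gamma_{11}+\Gamma_{1M}/\tau+\xi_M,\qquad 0\le\xi_1,\xi_M\le\frac{\Gamma_{1M}}{2a^*}.
$$

Set $P_1=P_M=\Gamma_{11}+\Gamma_{1M}(1+1/(2a^*))$, and leave the other cells unlimited. If $\tau=1$, both limits are met. Otherwise $\max\{\tau,1/\tau\}\ge1+1/a^*$, and one limit is exceeded. ■

**Lemma 13** *With unlimited powers, every subdivision of $K_{2,k}$ encodes every instance of SUM with parameter $k$.*

**Proof** We first construct a symmetric matrix $H$ that depends on $y_1,\dots,y_k$. We then realize it by a network.

*The matrix for $K_{2,k}$.* Call the two sides $\{X,Y\}$ and $\{1,\dots,k\}$. Put $\bar\omega=1+\max_g|\omega_g|$, $\beta_g=\omega_g/\bar\omega$ and $\zeta=1/((J+1)\bar\omega^2)$. Apart from symmetry, the nonzero entries of $H$ are

$$
H_{XX}=H_{YY}=2,\quad H_{gX}=-(1+\beta_g),\quad H_{gY}=-(1-\beta_g),\quad H_{gg}=\frac{J+\zeta}{y_g}.
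$$

In the quadratic form of $H$, substitute $x_X=s+t$ and $x_Y=s-t$, and minimize over the $x_g$. The result is $4/(J+\zeta)$ times

$$
\Big(J+\zeta-\sum_gy_g\Big)s^2-2\Big(\sum_g\beta_gy_g\Big)st+\Big(J+\zeta-\sum_g\beta_g^2y_g\Big)t^2.
$$

Since $0<\zeta<1$, positive definiteness requires $\sum_g y_g\le J$. If $\sum_g y_g=J$, the product of the coefficients of $s^2$ and $t^2$ lies strictly between $0$ and $1/\bar\omega^2$, while $\sum_g\beta_gy_g$ is a multiple of $1/\bar\omega$. In that case $H$ is positive definite exactly when $\sum_g\omega_gy_g=0$.

*Subdivision.* Suppose that an edge $cd$ with $H_{cd}=-a$ is replaced by a path $c=v_0,v_1,\dots,v_p=d$. Add

$$
pa\sum_{j=1}^p(x_{v_j}-x_{v_{j-1}})^2-a(x_c-x_d)^2
$$

to the quadratic form. For fixed $x_c$ and $x_d$, this expression has minimum zero, attained at a unique point. So the new form is positive definite exactly when the old one is. The new matrix has negative entries on the edges of the subdivision and zeros elsewhere off the diagonal. Its diagonal is positive. Only the entries $H_{gg}=H_{gg}(y_g)$ vary, and they decrease in $y_g$.

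*The network.* Let the subdivision have $M$ vertices, and choose $R$ with $\alpha V(R)=1/(2M)$. Let $\bar H_{cc}$ be the largest possible value of $H_{cc}$, and put

$$
\lambda_c=\frac{1-\deg(c)/(2M)}{\bar H_{cc}}.
$$

For each neighbour $d$ of $c$, give cell $c$ an anchor that receives $d$, with $V(R)h_{i,d}=\lambda_c|H_{cd}|$. Its utility is $\Omega=1+\sum_g\max A_g$ at rates of at least $R$, and zero at lower rates.

Give each cell $g\in\{1,\dots,k\}$ one more segment, which receives only $g$. For $y\in A_g$, define the rate $r_g(y)$ by

$$
\alpha V(r_g(y))=\lambda_g\big(\bar H_{gg}-H_{gg}(y)\big)\in[0,1).
$$

These rates increase with $y$, and the smallest is zero. The utility of this segment at rate $r$ is $\max\{y\in A_g:r_g(y)\le r\}$. The rate set consists of $R$ and all $r_g(y)$. Let $u^*$ be $J$ plus $\Omega$ times the number of anchors.

An allocation that reaches $u^*$ gives every anchor a rate of at least $R$. By Lemma 1, we may lower the anchors to $R$ and the other segments to rates $r_g(y_g)$, without changing the utility. For such an allocation, $I-T=\operatorname{diag}(\lambda)H$. By the minor criterion in (F1), it is feasible exactly when $H$ is positive definite. Its utility is $u^*-J+\sum_gy_g$. So $OPT\ge u^*$ exactly when the SUM instance has a solution. ■

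**Theorem 14** *Fix a rational $\alpha\in(0,1]$. Let $\mathcal G$ be a recursively enumerable class of graphs, and consider all instances of $(P)$ with overlap graph in $\mathcal G$. Assume that FPT $\ne$ W[1].*

*a) With unlimited powers, there is an FPTAS if and only if the graphs in $\mathcal G$ have bounded block size.*

*b) With arbitrary power limits, there is an FPTAS if and only if the graphs in $\mathcal G$ have bounded block size and bounded path length.*

*Under the same assumption, the running time in Theorem 7 cannot be replaced by $f(b)(N/\epsilon)^{O(1)}$ for any computable $f$. Assuming only P $\ne$ NP, there is no FPTAS for cycles or for the graphs $K_{2,k}$ with unlimited powers, nor for paths with limited powers.*

**Proof** Sufficiency follows from Theorems 7 and 9.

Suppose that the block size is unbounded. For every $k$, each sufficiently large 2-connected graph contains a cycle of length at least $2k$ or a subdivision of $K_{2,k}$ [7, Section 9.4]. Given a clique instance, compute $k$ as in Lemma 10. Enumerate $\mathcal G$ until a graph with one of these subgraphs appears. The time needed, and the size of the graph found, are bounded by a computable function of $k$.

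By Lemmas 10, 11 and 13, an FPTAS for $\mathcal G$ then decides the clique instance in fixed-parameter time. Hence FPT = W[1]. If instead the path length is unbounded and limits are allowed, the same argument applies with Lemma 12.

For the remaining claims, use a cycle of length $2k$, the graph $K_{2,k}$, or a path on $2k$ vertices. These reductions take polynomial time, and the cycle has $b=2k$. ■

## 7 Summary and Further Research

We have extended the two-cell FPTAS of [3] to all networks whose overlap graph has blocks of bounded size, when powers are unlimited. With limited powers, we have obtained an FPTAS when paths have bounded length as well. For arbitrary gains and $\alpha>0$, and assuming FPT $\ne$ W[1], these conditions characterize the recursively enumerable classes of topologies that admit an FPTAS.

Our schemes use the ellipsoid method, and we do not claim a speed-up for two cells. It would be useful to replace Lemma 4 by a practical combinatorial procedure. Our lower bounds use freely chosen gains. They leave open whether an FPTAS exists for an unbounded number of cells when every user receives every BTS and the gains follow a power law in the distance.
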